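\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}

\title{Weighing Log-Concave Modes from Equilibrium Particles:\\
A Sharp Threshold for Annealing toward the Mode,\\ and a Way around It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A birth-death sampler can balance the modes of a target only if its particles reveal their weights. We determine how much annealing helps with this in dimension $d$, for two strongly log-concave, log-smooth modes of fixed condition number whose locations and Hessians are known. A particle is a fresh exact draw from an annealing level within one mode, labelled with the potential and its gradient. Suppose that the $K$ levels are adaptively chosen products of powers of the mode's density and of its Gaussian approximation. For the best estimator, the logarithm of the worst-case number of particles is then of order $\min\{d^{1/3}\log^{2/3}d,\ d/K^2\}$, up to an additive $O(\log d)$. Thus the first $(d/\log d)^{1/3}$ levels do not change its order, and a polynomial particle count requires order $\sqrt{d/\log d}$ levels. Harmonic restraints anchored near a typical particle do much better: $K$ such levels need only $\exp(O(d^{1/(2K+1)}\log^2 d))$ particles, and $d^\gamma$ levels need polynomially many, for any fixed $\gamma>0$. The upper bounds count particles, not running time.
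\end{abstract}

\noindent\textbf{Keywords:} birth-death, annealing, mode weights, sample complexity

\medskip
\noindent\textbf{MSC Codes:} 65C05, 65C35, 62C20, 68Q17

\section{Introduction}

Distributions with separated modes are common in Bayesian inference and molecular simulation, and local Markov chains sample them poorly. Tan and Lu \cite{TL} divide the problem into three tasks: finding the modes, reaching equilibrium inside each of them, and giving each its correct weight. Their algorithm BDEC assigns the first task to a hot chain followed by optimization, the second to Langevin dynamics, and the third to a birth-death process \cite{LLN}. Once the modes are found, its mean-field limit converges at a rate that does not involve the energy barriers. Tan and Lu discard the cold levels of the Annealed Leap-Point Sampler (ALPS) \cite{TMR}, arguing that birth-death makes them superfluous.

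The mean-field equation presupposes that the density $\rho$ of the particles is known. Let the target $\pi$ have two distant modes of weights $w$ and $1-w$, and put half of the particles, in local equilibrium, in each. The ratio $\rho/\pi$ that drives births and deaths is about $1/(2w)$ in one mode and $1/(2(1-w))$ in the other. Even to move particles in the right direction, an implementation must therefore decide whether $w<1/2$. BDEC uses a kernel density estimate, and its authors point out that this scales badly with the dimension.

There are two natural repairs: use a better estimator, or put some annealing levels back. This paper determines how far the two can go together. We grant the first two tasks for free, so that the modes and their Hessians are known and each particle is a fresh exact draw from its level. We allow any estimator, and count the levels and particles that the third task needs.

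\paragraph{Our contribution}
We consider strongly log-concave, log-smooth modes of fixed condition number, and particles labelled with the potential and its gradient. Theorem~\ref{thm:mode} treats all levels of the form $\pi_i^\beta\hat\rho_i^\lambda$, where $\pi_i$ is a mode and $\hat\rho_i$ its Gaussian approximation. With $K$ adaptively chosen levels, the optimal worst-case number $N$ of particles satisfies
\[
\log N\asymp\min\{d^{1/3}\log^{2/3}d,\ d/K^2\}
\]
up to an additive $O(\log d)$. Annealing therefore has a threshold. Below $K\asymp(d/\log d)^{1/3}$ it improves $\log N$ by at most a constant factor. Above that value, the textbook product of importance ratios has the optimal order in the exponent. The condition number may be any constant larger than one.

Theorem~\ref{thm:anchor} shows that the obstruction comes from where the levels are centred. If they contract toward a typical particle instead of the mode, then $\log N=O(d^{1/(2K+1)}\log^2d)$. Two such levels beat $d^{0.39}$ levels of the first kind. The number of levels sufficient for polynomial $N$ falls from order $\sqrt{d/\log d}$ to $d^\gamma$, for any fixed $\gamma>0$.

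\paragraph{Related works}
Monmarch\'e \cite{Mon} reweights locally sampled modes by density estimation. Lee and Santana-Gijzen \cite{LS} prove polynomial bounds for a variant of ALPS whose neighbouring levels overlap well. With unrestricted adaptive queries, a well-conditioned log-concave normalizing constant has polynomial cost, and $d^{1-o(1)}$ queries are necessary \cite{GLL}. The lower bounds on annealing that we know concern schedules that are required to have overlapping levels \cite{SVV}, or general Gibbs families whose samples reveal only their energies \cite{Kol,GLYYZ}, or are obtained by perturbing the base measure \cite{Mic}. They leave open whether positions, gradients and convexity allow an estimator to bridge levels that do not overlap. Our two theorems answer this differently for the two kinds of level.

The closest lower bound in spirit is Eldan's theorem that $\exp(d^c)$ uniform points do not determine the volume of a convex body \cite{Eld11}. We follow its plan of matching the law of one observation under two priors and showing that different observations are nearly independent. Zhou and Suzuki \cite{ZS} use high-degree Gaussian fields on the sphere, their shift under a Gibbs tilt, and a second moment estimate to prove query lower bounds for sampling. These tools appear here too. Our additional ingredients are an exact matching of labels across a range of temperatures and a way of hiding a change of mass between adaptively chosen levels. The regularization formula is from \cite{ALM}.

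The anchored levels are those of stochastic localization \cite{Eld13,EM}, and we combine them as in Chib's product of conditional densities \cite{Chib}. At the last level we use the Gelfand--Dey estimator \cite{GD}, analyzed by truncation as in \cite{CD}. Our covering argument borrows the idea of Hermite truncation from learning theory \cite{KOS}.

\section{The Algorithms}

\subsection*{Notations}
\begin{itemize}
\item $\pi\propto e^{-V_1}+e^{-V_2}$, the target on $\R^d$; $Z_i=\int e^{-V_i}$ and $\pi_i=e^{-V_i}/Z_i$; $w=Z_1/(Z_1+Z_2)$, the weight to be estimated;
\item $\mu_i$, the minimizer of $V_i$; $\Sigma_i=[\nabla^2V_i(\mu_i)]^{-1}$; $\hat\rho_i=\cN(\mu_i,\Sigma_i)$;
\item a \emph{particle} of mode $i$ at level $p$: a fresh draw $x\sim p$ with the \emph{label} $(V_i(x),\nabla V_i(x))$;
\item $O_Tp$, the law of $e^{-T/2}x+\sqrt{1-e^{-T}}\,g$ for independent $x\sim p$ and $g\sim\cN(0,I)$;
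\item $\eta\in(0,1)$ and $\eps\in(0,1/2)$, fixed parameters for conditioning and accuracy. Positive constants $c,C$ depend only on them, and $d$ is large in terms of them.
\end{itemize}

\subsection{Schemes with $K$ levels}
A \emph{scheme} receives $(\mu_i,V_i(\mu_i),\Sigma_i)$ for $i=1,2$. It requests $N$ particles, one at a time, choosing the mode and the level from everything it has seen and from private randomness. Whatever the answers, it uses at most $K$ distinct levels per mode. It then outputs $\hat w$. The scheme \emph{succeeds} if $\Prob(|\hat w-w|\le\eps)\ge2/3$ for every target satisfying Assumption~\ref{asp} below.

Let $N_{\rm mode}(d,K)$ be the least $N$ for which some scheme succeeds using the \emph{mode-centred} levels
\begin{equation}\label{eq:levels}
p\propto\pi_i^\beta\,\hat\rho_i^\lambda,\qquad \beta,\lambda\ge0,\quad\beta+\lambda>0.
\end{equation}
Within a mode, the target level, hot level and Gaussian proposal of BDEC correspond to $(\beta,\lambda)=(1,0)$, $(\beta_{\rm hot},0)$ and $(0,1)$. The family also contains cold levels $(\beta,0)$, Gaussian tilts toward the mode $(1,\lambda)$, and the geometric path $(t,1-t)$.

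Let $N_{\rm anch}(d,K)$ be the same quantity for the \emph{anchored} levels
\[
p\propto\exp\bigl(-V_i(x)-\lambda|x-y|^2/2\bigr),\qquad\lambda\ge0,\quad y\in\R^d.
\]

\subsection{Outline of the anchored scheme}\label{sec:alg}
The following procedure is run for each mode, whose index we omit. Put $R=d^{1/(2K+1)}$, $\lambda_l=R^l-1$ and $\Delta_l=\lambda_{l+1}-\lambda_l$, and let $\phi_l$ be the density of $\cN(0,I/\Delta_l)$.
\begin{enumerate}
\item Draw one particle $x_0\sim e^{-V}/Z$ and an independent Brownian motion $B$. For $0\le l<K$, set $b_l=\lambda_lx_0+B_{\lambda_l}$ and define the level
\[
p_l(x)=\exp\bigl(-V(x)+b_l\cdot x-\lambda_l|x|^2/2\bigr)/Z^{(l)}.
\]
Thus $Z^{(0)}=Z$, and the anchor of level $l\ge1$ is $b_l/\lambda_l$.
\item For $l\le K-2$, use particles of $p_l$ to form an estimate $\hat g_l$ of the density $g_l=p_l*\phi_l$. Put $\xi_l=(b_{l+1}-b_l)/\Delta_l$.
\item Use particles of $p_{K-1}$ to form an estimate $\hat Z^{(K-1)}$ of $Z^{(K-1)}$.
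\item Return $\hat Z=\hat Z^{(K-1)}\prod_{l\le K-2}\phi_l(\xi_l)/\hat g_l(\xi_l)$.
\end{enumerate}
The estimates in steps 2 and 3 are supplied by Lemma~\ref{lem:learn}.

\section{Theoretical Analysis}

\subsection{Main results}

\begin{assumption}\label{asp}
For $i=1,2$, the function $V_i-|x|^2/2$ has an $\eta$-Lipschitz gradient, and $V_i$ is twice differentiable at $\mu_i$.
\end{assumption}

Up to a common rescaling, this says that the modes are strongly log-concave and log-smooth with condition number $(1+\eta)/(1-\eta)$.

Our first lemma gives two nearly linear functions of a Gaussian vector in $\R^3$. On a window in the tail, their values and weighted gradient norms have the same joint distribution, except that the total masses differ by a prescribed factor. Write
\[
n_*=(1,0,1)/\sqrt2,\qquad\gamma_s=\cN(0,I_3/s),\qquad
\Gamma F=(\partial_1F)^2+(\partial_2F)^2+3(\partial_3F)^2.
\]

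\begin{lemma}\label{lem:match}
Fix $A>1$. For all large $s$ there are smooth, compactly supported functions $f_0,f_1$ on $\R^3$, with $C^2$ norms bounded in terms of $A$ alone, and sets $\mathcal W_0,\mathcal W_1\supset B(n_*,1/20)$, such that $F_j(X)=s\,n_*\cdot X+f_j(X)$ satisfy
\[
(F_1,\Gamma F_1)_\#\bigl(\gamma_s|_{\mathcal W_1}\bigr)=A\,(F_0,\Gamma F_0)_\#\bigl(\gamma_s|_{\mathcal W_0}\bigr).
\]
\end{lemma}

The second lemma describes what can be learned at one level.

\begin{lemma}\label{lem:learn}
Let $\eta/d\le\sigma\le\eta$, and let $p\propto e^{-W}$, where $W$ is unknown and $W-|x|^2/2$ has a $\sigma$-Lipschitz gradient.
\begin{enumerate}
\item[(a)] For every integer $m\ge1$, one can estimate $\log\int e^{-W}$ within $\eps/2$, with probability at least $0.9$, from $\exp(C(m\log d+\sigma^2d/m^2))$ independent draws of $p$ and the values of $W$ at them.
\item[(b)] For every $T>0$, one can find a density $\hat g$ with $\|\hat g-O_Tp\|_{L^1}\le d^{-4}$, with probability at least $1-d^{-2}$, from $\exp(C\log d+CT^{-1}\log^2d)$ independent draws of $p$.
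\end{enumerate}
\end{lemma}

We can now state the trade-off between levels and particles.

\begin{theorem}\label{thm:mode}
Let $\Phi=\min\{d^{1/3}\log^{2/3}d,\ d/K^2\}$. For all large $d$ and all $K\ge1$,
\[
c\,\Phi-C\log d\ \le\ \log N_{\rm mode}(d,K)\ \le\ C\,\Phi+C\log d.
\]
The lower bound holds even for deciding between $w<\frac12-\eps$ and $w>\frac12+\eps$, with $\Sigma_1=\Sigma_2=I$ and any prescribed distance between the modes.
\end{theorem}

Since $\eps$ may be close to $1/2$, a scheme below this bound cannot tell a mode of weight below $1\%$ from one of weight above $99\%$. The theorem also shows that $N_{\rm mode}$ is polynomial in $d$ if and only if $K=\Omega(\sqrt{d/\log d})$.

\begin{theorem}\label{thm:anchor}
For all large $d$ and $1\le K\le d$, with $T=-\log(1-d^{-1/(2K+1)})$,
\[
\log N_{\rm anch}(d,K)\le C\log d+CT^{-1}\log^2d.
\]
In particular, $\log N_{\rm anch}(d,K)\le Cd^{1/(2K+1)}\log^2d$. For fixed $\gamma\in(0,1]$ and $d$ large in terms of $\gamma$, we have $N_{\rm anch}(d,\lceil d^\gamma\rceil)\le d^{C/\gamma}$.
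\end{theorem}

When $\Sigma_i=I$, the family \eqref{eq:levels} contains every anchored level with $y=\mu_i$. The gap between the two theorems is thus due to the position of the anchor.

The lemmas are proved in Appendix~\ref{app}. We use two standard facts about a $b$-strongly log-concave law \cite{BGL}: $\Var f\le b^{-1}\E|\nabla f|^2$, and $\Prob(|f-\E f|>t)\le2e^{-bt^2/2}$ for $1$-Lipschitz $f$.

\subsection{Proof of Main Theorem: the lower bound}

We construct two random potentials, indexed by $j\in\{0,1\}$. They use $F_0$ or $F_1$ in a region that carries the mode's mass, and both use $F_0$ elsewhere. Only a level that straddles the boundary of the region can tell them apart, and the boundary is placed at random.

Decreasing $\eta$ shrinks the class, so assume $\eta\le1/100$. Fix $A$ with $1/(1+\sqrt A)<\frac12-\eps$. Let $c_0\le1$ be a small constant chosen below, and let $k$ be the largest even integer not exceeding $c_0\Phi/\log d$. If $k<1000$, then $\Phi=O(\log d)$ and there is nothing to prove. Otherwise set
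\[
s=\frac{k\log d}{1000},\qquad\text{so that}\qquad
\log d\le s\le d^{0.4},\qquad\frac{c_0\Phi}{2000}\le s\le c_0\Phi,\qquad d^{-k/4}=e^{-250s}.
\]
We show that no scheme with $N\le e^{s/4000}$ succeeds. The constants in the estimates below do not depend on $c_0$.

\medskip\noindent\textbf{1. A known background potential.}
Write $x=(x',x'')\in\R^{d'}\times\R^{d''}$, where $d'=\lfloor d/2\rfloor$. Let $\zeta_0$ be smooth, equal to $0$ on $[0,1/200]$ and to $1$ on $[1/100,\infty)$. Define
\[
U(x)=\tfrac12|x|^2+\tfrac a2\,\zeta_0(|x|/\sqrt d)\,(|x'|^2-|x''|^2),
\]
with a constant $a\in(0,\eta)$ so small that $\|\nabla^2U-I\|\le\eta/2$. For a level $\alpha=(\beta,\lambda)$, let $\nu_\alpha\propto e^{-\beta U-\lambda|x|^2/2}$. Call $\alpha$ \emph{near} if $1/5\le\beta+\lambda\le5$, and \emph{far} otherwise.

Let $V$ be any potential as in Assumption~\ref{asp} with minimizer $0$, and let $x$ have density proportional to $e^{-\beta V-\lambda|x|^2/2}$. Integration by parts gives $\E[x\cdot(\beta\nabla V+\lambda x)]=d$, so $(\beta+\lambda)\E|x|^2\in[d/1.01,d/0.99]$. By concentration,
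\begin{equation}\label{eq:radius}
\Prob\bigl(0.95\le|x|\sqrt{(\beta+\lambda)/d}\le1.05\bigr)\ge1-e^{-cd}.
\end{equation}

The anisotropy of $U$ makes the position of a particle reveal its level. Put
\[
\varrho(x)=\Bigl(\frac{|x'|}{\sqrt{d'}},\frac{|x''|}{\sqrt{d''}}\Bigr),\qquad
\varrho_\alpha=\bigl((\beta+\lambda+a\beta)^{-1/2},(\beta+\lambda-a\beta)^{-1/2}\bigr),
\]
and $\ell(x)=|\varrho(x)-\varrho_{(1,0)}|$, $\ell_\alpha=|\varrho_\alpha-\varrho_{(1,0)}|$. Since $\beta$ is a continuous function of $\varrho_\alpha$, there is a constant $\ell_0\in(0,1/100]$ such that
\begin{equation}\label{eq:beta}
\ell_\alpha\le\ell_0\quad\Longrightarrow\quad|\beta-1|\le1/100.
\end{equation}
For near $\alpha$, the law $\nu_\alpha$ is proportional to a Gaussian outside $B(0,\sqrt d/100)$, and both give that ball mass at most $e^{-cd}$ by \eqref{eq:radius}. Concentration of Gaussian norms gives a constant $C_1\ge1$ such that
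\begin{equation}\label{eq:ell}
\nu_\alpha(|\ell-\ell_\alpha|>\delta)\le Ce^{-20s},\qquad\delta:=C_1\sqrt{s/d}.
\end{equation}

\medskip\noindent\textbf{2. The random perturbation.}
Let $(k_1,k_2,k_3)=(k,k,3k)$ and $h_i(x)=\langle G_i,(x/|x|)^{\otimes k_i}\rangle$, where all entries of the three tensors $G_i$ are independent standard Gaussians. The covariance of $h_i$ is $q(x,y)^{k_i}$, where $q(x,y)=x\cdot y/(|x||y|)$. Put
\[
X(x)=\frac{h(x)}{\sqrt s},\qquad J(x)=\bigl(h_i(x),\ |x|\nabla h_i(x)/\sqrt{k_i}\bigr)_{i\le3},
\]
with gradients written in an orthonormal basis of $x^\perp$. For fixed $x$, the vector $J(x)$ is standard Gaussian in $\R^{3d}$.

Let $u$ be uniform on $[\ell_0/2,\ell_0]$ and independent of the fields. Let $\chi(x)=\chi_0((\ell(x)-u)/\delta)$, where $\chi_0$ is a smooth cutoff equal to $1$ on $(-\infty,-1/2]$ and to $0$ on $[1/2,\infty)$. Let $\zeta$ be a smooth cutoff supported in $[0.8,1.2]$ and equal to $1$ on $[0.9,1.1]$. Both take values in $[0,1]$. For $j\in\{0,1\}$, define
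\begin{equation}\label{eq:Psi}
\Psi(x)=\zeta(|x|/\sqrt d)\,\bigl[F_0(X(x))+\chi(x)\,(F_j-F_0)(X(x))\bigr].
\end{equation}
The first factor equals $1$ near the support of $\chi$. For $j=0$, nothing depends on $u$. Since $\Psi(x)$ is within $C$ of a centred Gaussian of variance at most $s$,
\begin{equation}\label{eq:mom}
c\le\E e^{t\Psi(x)}\le Ce^{t^2s/2}\qquad(0\le t\le10).
\end{equation}

The next lemma bounds the Hessian globally while changing $\Psi$ only on a tiny set. Let $S=\{\sqrt d/2\le|x|\le2\sqrt d\}$.

\begin{lemma}\label{lem:reg}
Let $c_0$ be small and $d$ large. For each $j$ and $u$ there is an even function $\tilde\Psi$, determined by the fields, that vanishes outside $S$, has an $\eta/2$-Lipschitz gradient, and satisfies
\[
\Prob\bigl((\tilde\Psi,\nabla\tilde\Psi)(x)\ne(\Psi,\nabla\Psi)(x)\bigr)\le e^{-10d}\qquad\text{for every }x.
\]
Moreover, $\sup_x|J(x)|\le d$ with probability $1-o(1)$.
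\end{lemma}

Take $V_1=U-\tilde\Psi$. It satisfies Assumption~\ref{asp} and equals $|x|^2/2$ near $0$, so the mode information is the same for all instances. Take $V_2=|x-\mu_2|^2/2+v_2$, with $\mu_2$ arbitrary and a deterministic constant $v_2$ chosen in step 6.

Particles of the second mode can be simulated. By \eqref{eq:radius}, a far level gives $S$ mass at most $e^{-cd}$, both for $V_1$ and for $U$. All particles at far levels can therefore be simulated from $U$, at a cost $O(Ne^{-cd})$ in total variation. After conditioning on the private randomness, we may assume that the scheme is deterministic and requests exactly $N$ particles of the first mode, all at near levels.

\medskip\noindent\textbf{3. The normalizing constants concentrate.}
In steps 3 and 4 we fix $j$ and $u$; the estimates are uniform in both. For near $\alpha$, let
\[
z(\alpha)=\int e^{\beta\tilde\Psi}d\nu_\alpha,\qquad z'(\alpha)=\int e^{\beta\Psi}d\nu_\alpha,\qquad\bar z_j(\alpha)=\E z'(\alpha)\ge c.
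\]
The cross-covariance of $h(x)$ and $h(y)$ is diagonal, with entries $q(x,y)^{k_i}$. Expanding in Hermite polynomials and using \eqref{eq:mom}, we get
\[
|\operatorname{Cov}(e^{\beta\Psi(x)},e^{\beta\Psi(y)})|\le Ce^{50s}|q(x,y)|^k.
\]
The covariance vanishes unless $x,y\in S$. In that case $|q(x,y)|\le2|x\cdot y|/(|y|\sqrt d)$, and $x\cdot y/|y|$ is centred and sub-Gaussian under $x\sim\nu_\alpha$, with a constant parameter. Hence
\[
\Var z'(\alpha)\le Ce^{50s}(Ck/d)^{k/2}\le Ce^{50s}d^{-k/4}=Ce^{-200s}.
\]
Also $|\beta\tilde\Psi|\le d$, so Lemma~\ref{lem:reg} and Cauchy--Schwarz give $\E|z-z'|\le e^{-5d}(e^d+Ce^{25s})$. It follows that $\E|z(\alpha)-\bar z_j(\alpha)|\le Ce^{-100s}$.

The gradient of $\log z$ in $\alpha$ consists of expectations of $V_1$, $U$ and $|x|^2/2$, all of which are $O(d)$. So $\log z$, and hence $\log\E z$, are $Cd$-Lipschitz on the set of near levels. A union bound over a net of mesh $e^{-4s}$, which has $O(e^{8s})$ points, shows that with probability $1-o(1)$,
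\begin{equation}\label{eq:z}
|z(\alpha)/\bar z_j(\alpha)-1|\le e^{-2s}\qquad\text{for all near }\alpha.
\end{equation}

\medskip\noindent\textbf{4. Different particles see independent fields.}
The pair $(\Psi(x),\nabla\Psi(x))$ is a function of $(x,J(x))$. Define the \emph{ideal oracle} $j$ as follows. At level $\alpha$, it draws a fresh pair $(x,J)$ from
\begin{equation}\label{eq:ideal}
\bar z_j(\alpha)^{-1}e^{\beta\Psi}\,\nu_\alpha(dx)\,\cN(0,I_{3d})(dJ),
\end{equation}
and returns $x$ with the value and gradient of $U-\Psi$ computed from $(x,J)$. We claim that the real and ideal transcripts are within $o(1)$ in total variation.

Call $x$ \emph{exceptional} if the two pairs in Lemma~\ref{lem:reg} differ at $x$. Since $S$ has volume at most $e^{3d}$, the exceptional set has expected volume at most $e^{-7d}$. Let $\mathcal E$ be the event that its volume is at most $e^{-d}$, that $\sup|J|\le d$, and that \eqref{eq:z} holds. Then $\Prob(\mathcal E)=1-o(1)$. Near levels have density at most $(5.05/2\pi)^{d/2}\le1$, so with probability $1-o(1)$ no particle is exceptional.

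Let $\mathcal G$ be the set of sequences $(x_l,J_l)_{l\le N}$ with $|J_l|\le d$ and $|q(x_l,x_m)|\le d^{-1/4}$ for $l\ne m$. Given the fields and the past, each particle has an even, $c$-strongly log-concave law. By concentration and \eqref{eq:radius}, each pair violates the overlap bound with probability at most $Ce^{-c\sqrt d}$. So the real sequence $(x_l,J(x_l))_l$ lies in $\mathcal G$ with probability $1-o(1)$.

For $\mathcal B\subset\mathcal G$, the probability that $\mathcal E$ holds, no particle is exceptional, and the sequence lies in $\mathcal B$ is at most
\begin{equation}\label{eq:lik}
(1-e^{-2s})^{-N}\int\E\Bigl[\mathbf 1_{\mathcal B}\prod_{l=1}^N\frac{e^{\beta_l\Psi(x_l)}\nu_{\alpha_l}(x_l)}{\bar z_j(\alpha_l)}\Bigr]dx_1\cdots dx_N.
\end{equation}
Here $\alpha_l$ is the level that the scheme computes from the values and gradients of $U-\Psi$ at the earlier points. For fixed $x_1,\dots,x_N$, the integrand depends on the fields only through the Gaussian vector $(J(x_l))_l$.

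Write the covariance of this vector as $I+E$. Differentiating the kernels shows that every entry of $E$ is at most $3k\,d^{-(k-2)/4}\le e^{-249s}$ in absolute value. Thus $\|E\|\le e^{-240s}$. On $\mathcal G$, the logarithm of its density relative to the standard Gaussian is at most $C\|E\|(3dN+d^2N)=o(1)$. Hence \eqref{eq:lik} is at most $1+o(1)$ times the probability of $\mathcal B$ under the ideal oracle. As $\mathcal B$ is arbitrary, the claim follows.

\medskip\noindent\textbf{5. The two ideal oracles agree at most levels.}
Call $\alpha$ \emph{safe} if $|\ell_\alpha-u|>2\delta$. By \eqref{eq:ell} and \eqref{eq:mom}, the set $S_\alpha=\{|\ell-\ell_\alpha|\le\delta\}$ has probability $1-O(e^{-s})$ under \eqref{eq:ideal}, for both values of $j$.

If $\ell_\alpha>u+2\delta$, then $\chi=0$ near $S_\alpha$, and the two unnormalized laws of the answer coincide on $S_\alpha$.

If $\ell_\alpha<u-2\delta$, then $\Psi=F_j(X)$ near $S_\alpha$. Given $x\in S_\alpha$, the law of $X$ is proportional to $e^{\beta F_j}\gamma_s$, which has bounded density relative to $\cN(\beta n_*,I_3/s)$. By \eqref{eq:beta}, the window $\mathcal W_j$ contains $B(\beta n_*,1/25)$, so its complement has probability $O(e^{-s/2000})$. Given $(x,X)$, the gradient $\nabla\Psi$ is an isotropic centred Gaussian in $x^\perp$, with variance $k\,\Gamma F_j(X)/(s|x|^2)$ per coordinate. Both the weight $e^{\beta\Psi}$ and the conditional law of the answer thus depend on $X$ only through $(F_j,\Gamma F_j)(X)$. By Lemma~\ref{lem:match}, the unnormalized laws of the answer, restricted to $\{x\in S_\alpha,\ X\in\mathcal W_j\}$, differ exactly by the factor $A$.

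In both cases, the answers at a safe level are within $O(e^{-s/2000})$ in total variation. The level $(1,0)$ falls under the second case, so
\begin{equation}\label{eq:ratio}
\bar z_1(1,0)=(A+o(1))\,\bar z_0(1,0)\qquad\text{uniformly in }u.
\end{equation}

\medskip\noindent\textbf{6. Conclusion.}
With the ideal oracle $0$, the transcript is independent of $u$. The probability that one of its levels is unsafe is therefore at most $8K\delta/\ell_0\le8C_1\sqrt{c_0}/\ell_0$, which is at most $1/10$ for small $c_0$. Coupling the two ideal runs answer by answer and applying step 4, we find that the real transcripts for $j=0$ and $j=1$ are within
\[
1/10+O(Ne^{-s/2000})+o(1)=1/10+o(1)
\]
in total variation.

Choose $v_2$ so that $Z_2=\sqrt A\,\bar z_0(1,0)\int e^{-U}$. By \eqref{eq:z} and \eqref{eq:ratio}, $Z_1/Z_2$ tends in probability to $A^{-1/2}$ for $j=0$ and to $A^{1/2}$ for $j=1$. So, with probability $1-o(1)$, we have $w<\frac12-\eps$ in the first case and $w>\frac12+\eps$ in the second. Deciding between these with probability $2/3$ requires total variation at least $1/3-o(1)$. This contradiction proves the lower bound. \qed

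\subsection{Proof of Main Theorem: the upper bound}

It suffices to estimate each $\log Z_i$ within $\eps$ with probability $5/6$. Lemma~\ref{lem:learn}(a), with $\sigma=\eta$ and $m=\lceil(d/\log d)^{1/3}\rceil$, does so from $\exp(Cd^{1/3}\log^{2/3}d)$ particles at the level $(1,0)$.

It remains to treat $K\ge(d/\log d)^{1/3}$, and by monotonicity we may assume $K\le d$. Here the classical argument applies. Omit the mode index, and put
\[
Q=\tfrac12(x-\mu)^T\Sigma^{-1}(x-\mu),\qquad Z(t)=\int e^{-tV-(1-t)Q}.
\]
For $0\le t\le1+1/K$ the exponent is $c$-strongly convex with minimizer $\mu$. So $(\log Z)''(t)=\Var_t(V-Q)\le Cd$. At the level $(t,1-t)$, the statistic $e^{-(V-Q)/K}$ has mean $Z(t+1/K)/Z(t)$ and relative second moment
\[
Z(t)Z(t+2/K)/Z(t+1/K)^2\le e^{Cd/K^2}.
\]
Average it over $n$ particles at each $t=0,1/K,\dots,1-1/K$, and multiply the averages. The product is unbiased for $Z(1)/Z(0)$, with relative variance at most $(1+e^{Cd/K^2}/n)^K-1$. Since $Z(0)$ is known, $n=CKe^{Cd/K^2}$ suffices by Chebyshev's inequality. \qed

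\subsection{Proof of Theorem~\ref{thm:anchor}}

We analyze the scheme of Section~\ref{sec:alg}. By Bayes' formula, $p_l$ is the conditional law of $x_0$ given $b_0,\dots,b_l$. The point $\xi_l$ is $x_0$ plus independent $\cN(0,I/\Delta_l)$ noise. Given $b_0,\dots,b_l$ and the particles used to form $\hat g_l$, it therefore has density $g_l$. Expanding the square in the convolution gives
\[
g_l(\xi_l)=\phi_l(\xi_l)\,Z^{(l+1)}/Z^{(l)}.
\]
So the scheme returns $Z$ if all its estimates are exact.

Dilate $p_l$ by $R^{l/2}$. The potential of the resulting density $\tilde p_l$ is $|x|^2/2$ plus a function with $\eta R^{-l}$-Lipschitz gradient, and the noise variance becomes $R^l/\Delta_l=1/(R-1)$. A further dilation by $\sqrt{1-1/R}$ turns $g_l$ into $O_T\tilde p_l$, because $e^{-T}=1-1/R$. By Lemma~\ref{lem:learn}(b), $\exp(C\log d+CT^{-1}\log^2d)$ particles give $\|\hat g_l-g_l\|_{L^1}\le d^{-4}$ with probability at least $1-d^{-2}$.

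This norm is the conditional expectation of $|\hat g_l(\xi_l)/g_l(\xi_l)-1|$. By Markov's inequality and $K\le d$, all these ratios are within $d^{-2}$ of $1$, except with probability $O(1/d)$. Together they change $\log\hat Z$ by $O(1/d)$.

At the last level, apply Lemma~\ref{lem:learn}(a) with $\sigma=\eta R^{-(K-1)}$ and $m=\lceil R\rceil$. Then $\sigma^2d/m^2\le d/R^{2K}=R$, so $\exp(CR\log d)$ particles suffice. This is within the claimed budget, since $R\le1+1/T$. Each $\log Z_i$ is now estimated within $\eps/2+o(1)$ with probability at least $0.9-o(1)$, and the scheme succeeds.

The two special cases follow from $T\ge1/R$ and from $T\ge\log((2K+1)/\log d)$. The latter holds because $1-1/R\le\log R$. \qed

\subsection{Further discussion}

\begin{remark}
The hot chain of BDEC is meant to move between modes. The lower bound is unchanged if any of the $N$ particles may instead be exact labelled draws from the full tempered target $\propto\pi^\beta$, at any number of values $\beta<1/5$. Indeed, $\max(a^\beta,b^\beta)\le(a+b)^\beta\le a^\beta+b^\beta$, so the mass of $S$ is at most the sum of its masses under the two tempered modes. The first is at most $e^{-cd}$ by \eqref{eq:radius}. So is the second, because a Gaussian gives a ball most mass when their centres coincide. The same holds with $U$ in place of $V_1$, and the two targets are proportional outside $S$. These draws can therefore be simulated.
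\end{remark}

\section{Limitations and Further Work}

The mean-field theorem of \cite{TL} is not contradicted by our results. They measure the information needed to realize its birth-death rate from equilibrated particles, and they have the following limits.
\begin{itemize}
\item The lower bound is a worst-case statement about fresh draws with first-order labels. It does not cover consecutive states of a Langevin trajectory, Hessians at the particles, or reference densities fitted to the data.
\item The upper bounds assume exact draws and labels from each component, which idealizes well-separated modes. The estimators of Lemma~\ref{lem:learn} search a very large finite family, so they are not computationally efficient.
\item We prove no lower bound for anchored schemes with $K\ge2$. The exponent $1/(2K+1)$ may not be optimal.
\end{itemize}

\appendix
\section{Proof of Lemmas}\label{app}

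\subsection{Proof of Lemma~\ref{lem:match}}

The level sets of $F_j$ will be planes. We shift them to change the mass, and rotate them to restore the law of $\Gamma F_j$. In this proof, $O(1/s)$ is meant in $C^r$ for every fixed $r$, with constants depending on $A$ and $r$.

For $v\in[1/2,3/2]$, let $t_0(v)=v$, and define $t_1(v)$ by
\begin{equation}\label{eq:tail}
\int_{t_1(v)}^\infty e^{-sy^2/2}dy=A\int_v^\infty e^{-sy^2/2}dy.
\end{equation}
We have $\int_t^\infty e^{-sy^2/2}dy=s^{-1}e^{-st^2/2}M_s(t)$, where $M_s(t)=\int_0^\infty e^{-ty-y^2/(2s)}dy$. On $[1/4,2]$, the function $\log M_s$ and each of its derivatives are bounded uniformly in $s\ge1$. Equation \eqref{eq:tail} reads
\[
\frac{t_1^2}{2}-\frac{\log M_s(t_1)}{s}=\frac{v^2}{2}-\frac{\log M_s(v)+\log A}{s},
\]
so the implicit function theorem gives $t_1=v+O(1/s)$.

Define $\theta_j=\pi/4+O(1/s)$ by $\cos2\theta_j=2-2(t_j')^2$. Let $\omega=C_2/s$, with $C_2$ so large that $|\theta_j'|\le\omega/2$ for both $j$. Define $\varphi_j$ by
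\[
\varphi_j(1)=0,\qquad\varphi_j'=\frac{\sqrt{\omega^2(t_j')^2-(\theta_j')^2}}{\cos\theta_j}.
\]
The expression under the root is of order $s^{-2}$, so $\varphi_j=O(1/s)$. The unit vector $n_j=(\cos\theta_j\cos\varphi_j,\cos\theta_j\sin\varphi_j,\sin\theta_j)$ then satisfies
\begin{equation}\label{eq:n}
n_j=n_*+O(1/s),\qquad|n_j'|=\omega t_j',\qquad n_{j,1}^2+n_{j,2}^2+3n_{j,3}^2=2(t_j')^2.
\end{equation}

For $X\in B(n_*,1/3)$, the equation $t_j(v)=n_j(v)\cdot X$ has a unique solution $v_j(X)=n_*\cdot X+O(1/s)$. Let $f_j$ be $s(v_j-n_*\cdot X)$ multiplied by a fixed cutoff that is supported in this ball and equals $1$ on $B(n_*,1/4)$. Then $f_j$ has bounded $C^2$ norm, and $F_j=sv_j$ on $B(n_*,1/4)$.

Put $e_j=n_j'/|n_j'|$, and let $\mathcal W_j$ be the set of points
\[
X=t_j(v)n_j(v)+y\,e_j(v)+z\,n_j(v)\times e_j(v),\qquad|v-1|,|y|,|z|\le1/10.
\]
For large $s$ we have $B(n_*,1/20)\subset\mathcal W_j\subset B(n_*,1/4)$. The parametrization is injective, since $v=v_j(X)$. Its Jacobian is $n_j\cdot\partial_vX=t_j'(1-\omega y)$, and implicit differentiation gives $\nabla v_j=n_j/(t_j'(1-\omega y))$. By \eqref{eq:n}, in these coordinates,
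\[
F_j=sv,\qquad\Gamma F_j=\frac{2s^2}{(1-\omega y)^2},\qquad
d\gamma_s=\Bigl(\frac s{2\pi}\Bigr)^{3/2}t_j'e^{-st_j^2/2}(1-\omega y)e^{-s(y^2+z^2)/2}\,dv\,dy\,dz.
\]
Only the factor $t_j'e^{-st_j^2/2}$ depends on $j$. Differentiating \eqref{eq:tail} shows that it is $A$ times larger for $j=1$ than for $j=0$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

Put $r=\sqrt{d/k}\le\sqrt d/4$ and $\tau=k\sqrt{s/d}+k/s$. Then $\tau\le c_0^{3/2}+1000/\log d$.

\medskip\noindent\textbf{Bounds on the fields.}
Fix $x\in S$. We claim that, with probability at least $1-e^{-11d}$,
\begin{equation}\label{eq:field}
\begin{aligned}
\|\nabla^lh_i(y)\|&\le C\sqrt d\,r^{-l}&&\text{for }|y-x|\le r,\ 0\le l\le2,\\
|h_i(y)|&\le C\sqrt d\,(1+|y-x|/r)&&\text{for }y\in S.
\end{aligned}
\end{equation}
For a real unit vector $y$ and small complex vectors $\xi,\xi'$, the holomorphic extension of $q$ satisfies $q(y+\xi,y+\xi')=1+O(|\xi|^2+|\xi'|^2)$. So $q^{k_i}$ is bounded for $|\xi|,|\xi'|\le c/\sqrt k$. By Cauchy's estimates and homogeneity, derivatives of $h_i$ of order $l\le3$ in unit directions have standard deviation at most $Cr^{-l}$ wherever $|y|\ge\sqrt d/4$.

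For $l\le2$, consider the process $(y,e)\mapsto r^l\partial_e^lh_i(y)$, where $|y-x|\le r$ and $|e|=1$. It has bounded variance, and its $L^2$ increments are at most $C(|y-y'|/r+|e-e'|)$. The Sudakov--Fernique comparison with a linear process bounds its expected supremum by $C\sqrt d$. Gaussian concentration then gives the first line of \eqref{eq:field}; see \cite{Ver} for both tools.

On $S$, the $L^2$ increments of $h_i$ are at most $C|y-y'|/r$. In the same way, $|h_i|\le Cm\sqrt d$ on $S\cap B(x,mr)$, except with probability $e^{-20m^2d}$. Summing over the integers $m\ge1$ gives the second line.

\medskip\noindent\textbf{Good points.}
Let $M=\eta/4$ and $L_x(y)=\Psi(x)+\nabla\Psi(x)\cdot(y-x)$. Call $x$ \emph{good} if
\[
|\Psi(y)-L_x(y)|\le M|y-x|^2\qquad\text{for all }y\in\R^d.
\]
Suppose that \eqref{eq:field} holds. For $l=1,2$, we have $\|\nabla^l\chi\|\le Cs^{-l/2}$ everywhere, and $\|\nabla^lX\|\le C(k/s)^{l/2}$ on $B(x,r)$. On that ball, the terms of \eqref{eq:Psi} containing $f_0$ or $f_1$ therefore have derivatives of order $l\le2$ bounded by $C(k/s)^{l/2}$. The remaining term $\zeta\sqrt s\,n_*\cdot h$ has derivatives bounded by $C\sqrt{sd}\,r^{-l}$. Since $\sqrt{sd}\le\tau r^2$ and $\tau r\ge1$,
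\[
\|\nabla^l\Psi\|\le C\tau r^{2-l}\ \text{ on }B(x,r),\qquad
|\Psi(y)|\le C\tau r^2(1+|y-x|/r)\ \text{ for all }y.
\]
Use Taylor's formula for $|y-x|\le r$, and bound each term separately for $|y-x|>r$. This gives $|\Psi(y)-L_x(y)|\le C\tau|y-x|^2$. So $x$ is good when $c_0$ is small and $d$ is large.

Let $\mathcal E_0$ be the event \eqref{eq:field} for one fixed point of $S$. On $\mathcal E_0$, we have $\sup|h_i|\le C\sqrt{dk}$ and $\sup|\Psi|\le C\tau d$. Every point outside $S$ is at distance at least $0.3\sqrt d$ from the support of $\Psi$, so it is good. Also, $h_i$ is a trigonometric polynomial of degree $k_i$ on each great circle. Bernstein's inequality gives $|x||\nabla h_i(x)|\le k_i\sup|h_i|$, and so $\sup|J|\le Ck\sqrt d\le d$.

\medskip\noindent\textbf{Regularization.}
Off $\mathcal E_0$, put $\tilde\Psi=0$. On $\mathcal E_0$, following \cite{ALM}, put
\[
H(y)=M|y|^2+\inf_{x\text{ good}}\{L_x(y)+M|y-x|^2\},\qquad\tilde\Psi=\operatorname{conv}H-M|\cdot|^2,
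\]
where $\operatorname{conv}$ denotes the convex envelope. This function is even because $\Psi$ is.

For good $x$, the function $L_x(y)-M|y-x|^2+M|y|^2$ is affine in $y$ and lies below $\Psi+M|\cdot|^2\le H$. Hence $|\tilde\Psi(y)-L_x(y)|\le M|y-x|^2$. So $\tilde\Psi$ and $\Psi$ have the same value and gradient at every good point. In particular, $\tilde\Psi$ vanishes outside $S$.

Finally, $H(y+e)+H(y-e)-2H(y)\le4M|e|^2$ for all $y,e$. Translating convex combinations shows that $\operatorname{conv}H$ obeys the same bound. Thus $\tilde\Psi+M|\cdot|^2$ is convex and $\tilde\Psi-M|\cdot|^2$ is concave, so $\nabla\tilde\Psi$ is $2M$-Lipschitz. The failure probability at a fixed point is at most $2e^{-11d}$. \qed

\subsection{Proof of Lemma~\ref{lem:learn}}

Let $\cP_\sigma$ be the set of probability densities $e^{-|x|^2/2-\psi}$ with $\nabla\psi$ $\sigma$-Lipschitz and with mean of norm at most $\sigma\sqrt d$. They have second moment at most $Cd$. Since $\E\nabla\psi=-\E x$, they satisfy $|\nabla\psi(x)|\le C\sigma(\sqrt d+|x|)$. After translating by the empirical mean of $d^C$ draws, we may assume that $p\in\cP_\sigma$, except with probability $d^{-3}$.

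The operator $O_T$ maps $\cP_\sigma$ into itself. Indeed, convolution with $\cN(0,tI)$ turns a lower or upper Hessian bound $b$ on the potential into $b/(1+bt)$. This holds because Gaussian averaging preserves log-concavity, by Pr\'ekopa's theorem, and log-convexity, by H\"older's inequality.

We write $W_2$ for the Wasserstein distance and use two known results. By Caffarelli's theorem \cite{Caf}, the optimal transport map from an $L$-log-smooth density to a $b$-strongly log-concave density is $\sqrt{L/b}$-Lipschitz. By the HWI inequality \cite{OV}, for log-concave $p$,
\[
\KL(q\|p)\le W_2(p,q)\,\bigl(\E_q|\nabla\log(q/p)|^2\bigr)^{1/2}.
\]

\medskip\noindent\textbf{1. Two comparisons.}
Let $p=e^{-P}$ and $q=e^{-Q}$ be any two members of $\cP_\sigma$, and let $x+v(x)$ be the optimal map from $p$ to $q$. By Caffarelli's theorem in both directions, the symmetric matrix $I+\nabla v$ has eigenvalues in $[c,C]$. A change of variables and an integration by parts give
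\begin{equation}\label{eq:H1}
\begin{aligned}
\KL(q\|p)&=\E_p[P(x+v)-P(x)-\nabla P\cdot v]+\E_p[\operatorname{tr}\nabla v-\log\det(I+\nabla v)]\\
&\asymp\E_p\bigl[|v|^2+\|\nabla v\|_F^2\bigr].
\end{aligned}
\end{equation}
The last expression changes by a bounded factor when the map is inverted. Hence
\begin{equation}\label{eq:sym}
\KL(q\|p)\le C\KL(p\|q).
\end{equation}

Next, let $\xi=\nabla Q-\nabla P$, which is $2\sigma$-Lipschitz, and let $\mathcal I=\E_q|\xi|^2\le C\sigma^2d$. For $0\le t\le1/4$, the map $x+t\xi(x)$ is a bi-Lipschitz bijection. The image of $q$ under it has nonnegative divergence from $p$, so
\[
0\le\E_q[P(x+t\xi)-Q(x)-\log\det(I+t\nabla\xi)]\le\KL(q\|p)-t\mathcal I+C_3t^2\sigma^2d.
\]
Here we used $\E_q\operatorname{div}\xi=\E_q[\nabla Q\cdot\xi]$. Enlarge $C_3$ so that $t=\mathcal I/(2C_3\sigma^2d)$ is admissible. This choice gives $\mathcal I^2\le C\sigma^2d\KL(q\|p)$. Substituting in the HWI inequality, we obtain
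\begin{equation}\label{eq:interp}
\KL(q\|p)\le C(\sigma^2d)^{1/3}W_2(p,q)^{4/3}.
\end{equation}
In particular, $\cP_\sigma$ has KL-diameter at most $Cd$.

\medskip\noindent\textbf{2. Splitting a family.}
We claim that a subset of $\cP_\sigma$ of KL-diameter at most $D$ splits into at most $\exp(d^{Cm})$ parts, within each of which $W_2^2\le CD/m$.

Fix a member $p$, and let $\Theta$ be the optimal map from $\cN(0,I)$ to $p$. It is bi-Lipschitz with constant $C$. For another member $q$, let $v_q$ be as in \eqref{eq:H1}. Then $v_q\circ\Theta$ has squared Gaussian $H^1$ norm at most $CD$, so its Hermite components of degree at least $m$ have total squared $L^2$ norm at most $CD/m$. The other components lie in a ball of radius $C\sqrt D$ in a space of dimension $n\le d(d+1)^m$. This ball is covered by $(C\sqrt m)^n$ balls of radius $\sqrt{D/m}$. Since $W_2(q,q')\le\|v_q\circ\Theta-v_{q'}\circ\Theta\|_{L^2}$, the claim follows.

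\medskip\noindent\textbf{3. Two finite nets.}
By \eqref{eq:interp}, each part has KL-diameter at most $C(\sigma^2d)^{1/3}(D/m)^{2/3}$. This is at most $D/2$ while $D$ exceeds a large multiple of $\sigma^2d/m^2$. After $O(\log d)$ rounds of splitting, $\cP_\sigma$ is divided into at most $\exp(d^{Cm})$ parts of KL-diameter at most $C(1+\sigma^2d/m^2)$.

For (b), we use smoothing in place of \eqref{eq:interp}. Convexity of relative entropy, applied to an optimal coupling, gives
\[
\KL(O_tq\|O_tp)\le W_2(p,q)^2/(2t).
\]
Let $L=\lceil C\log d\rceil$, and alternate $L$ times between splitting every part and applying $O_{T/L}$. Each round multiplies the bound on the KL-diameter by $CL/(mT)$, which is at most $1/2$ for $m=\lceil2CL/T\rceil$. So $O_T\cP_\sigma$ is covered by at most $\exp(d^{Cm})$ parts of KL-diameter at most $d^{-9}$.

\medskip\noindent\textbf{4. Selection.}
In either case, choose one representative per part and select one by maximum likelihood. For (b), first add the noise to the draws. For every representative $q$, we have $|\log q(x)-\log q(0)|\le C(d+|x|^2)$, so this variable has sub-exponential norm at most $Cd$. By Bernstein's concentration inequality \cite{Ver} and a union bound, $d^{Cm}$ draws make all average log-likelihoods accurate to $d^{-9}$, except with probability $d^{-3}$.

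In case (b), we get $\KL(O_Tp\|\hat g)\le3d^{-9}$, and Pinsker's inequality finishes the proof. In case (a), \eqref{eq:sym} shows that the selected density $\hat p$ satisfies
\[
\KL(\hat p\|p)\le D_0:=C(1+\sigma^2d/m^2).
\]

\medskip\noindent\textbf{5. The normalizing constant.}
Let $Y=\hat p/p$. The observable quantity $\hat p\,e^W$ equals $Y/\int e^{-W}$, and $\E_pY=1$. Since $\E_{\hat p}(\log Y)_-\le1$, Markov's inequality gives
\[
\E_p[Y\mathbf 1\{Y>e^\Lambda\}]=\hat p(\log Y>\Lambda)\le(D_0+1)/\Lambda.
\]
Take $\Lambda=10^3(D_0+1)/\eps$, and average $Y$ over $\lceil10^4e^\Lambda/\eps^2\rceil$ fresh draws. The terms above $e^\Lambda$ contribute at most $\eps/10$, with probability at least $0.99$. The truncated variable has variance at most $e^\Lambda$, so its average is within $\eps/10$ of its mean with probability at least $0.99$. The logarithm of the full average is then within $\eps/2$ of $0$, which proves (a). \qed

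\begin{thebibliography}{99}
\bibitem{ALM} D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274, 2018.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Caf} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.
\bibitem{CD} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28, 2018.
\bibitem{Chib} S. Chib. Marginal likelihood from the Gibbs output. \emph{J. Amer. Statist. Assoc.}, 90, 1995.
\bibitem{EM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory}, 68, 2022.
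\bibitem{Eld11} R. Eldan. A polynomial number of random points does not determine the volume of a convex body. \emph{Discrete Comput. Geom.}, 46, 2011.
\bibitem{Eld13} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem{GLL} R. Ge, H. Lee, and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. In \emph{STOC}, 2020.
\bibitem{GD} A. E. Gelfand and D. K. Dey. Bayesian model choice: asymptotics and exact calculations. \emph{J. Roy. Statist. Soc. B}, 56, 1994.
\bibitem{GLYYZ} H. Guo, H. Liu, X. Yang, Y. Yin, and Y. Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.
\bibitem{KOS} A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.
\bibitem{Kol} V. Kolmogorov. A faster approximation algorithm for the Gibbs partition function. In \emph{COLT}, 2018.
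\bibitem{LS} H. Lee and M. Santana-Gijzen. Sampling from multimodal distributions with warm starts: non-asymptotic bounds for the Reweighted Annealed Leap-Point Sampler. arXiv:2512.17977, 2025.
\bibitem{LLN} Y. Lu, J. Lu, and J. Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.
\bibitem{Mic} G. Micaletto. Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403, 2026.
\bibitem{Mon} P. Monmarch\'e. General-purpose post-sampling reweighting method for multimodal target measures. arXiv:2602.12027, 2026.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.
\bibitem{SVV} D. \v{S}tefankovi\v{c}, S. Vempala, and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. \emph{J. ACM}, 56, 2009.
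\bibitem{TL} L. Tan and J. Lu. Accelerated Langevin sampling with birth-death process and exploration component. arXiv:2305.05529, 2023.
\bibitem{TMR} N. G. Tawn, M. T. Moores, and G. O. Roberts. Annealed Leap-Point Sampler for multimodal target distributions. arXiv:2112.12908, 2021.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZS} H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
\end{thebibliography}

\end{document}
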